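\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{b_{\mathcal{R}(A)^{\perp}}}

\title{On the optimality of maximum residual row selection with orthogonalization for large Gaussian linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian $m\times n$ system with $m/n\to\alpha>1$ whose least squares solution is independent of the matrix. We determine how many rows a row-action method needs if it starts from zero and sees the unused rows only through their norms and the residuals of the consistent part of the system. To reach a fixed relative squared error $\eps$, every such method needs at least $(T_\alpha(\eps)-o(1))n$ rows with high probability, where $T_\alpha(\eps)$ is the value of a one-dimensional optimal stopping problem. The maximum residual rule attains this bound when each iterate is projected onto all selected equations. On inconsistent systems, the multi-step extended maximum residual Kaczmarz method with this projection has the same iteration count, provided that its number of inner steps grows faster than $\log n$.
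\end{abstract}

\section{Introduction}

We study the linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
and its least squares solution $x_*=A^\dagger b$. The Kaczmarz method \cite{K} and its randomized version \cite{SV} project onto one equation at a time. For inconsistent systems, the extended method \cite{ZF} adds column projections, which drive an auxiliary vector $z_k$ to the component $\bp$ of $b$ outside the range of $A$. Xiao, Yin and Zheng \cite{XYZ} take $\omega$ column steps per iteration and then use the row with the largest residual. They prove a worst-case bound for this multi-step extended maximum residual Kaczmarz (MEMRK) method and test it on Gaussian matrices of moderate aspect ratio.

Many other rules choose a row from the residual, for instance those in \cite{BW,DHN}. Such rules are usually compared by experiments or by upper bounds on their errors \cite{N}, and Gaussian matrices are treated heuristically in \cite{HN}. This leaves two questions. How many iterations does maximum residual selection really need at a fixed aspect ratio? Could another rule, perhaps one that remembers all past residuals and plans ahead, need fewer?

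This paper answers both questions for Gaussian matrices when each iterate is projected onto all equations selected so far. This orthogonalization costs no more than the evaluation of a dense residual. For a standard Brownian motion $B$, $\alpha>1$ and $0<\eps<1$, define
\begin{equation}\label{defT}
T_\alpha(\eps)=\inf\Big\{\alpha\,\PP(\tau\le1/\eps):\ \alpha\,\E[B_s^2;\,\tau\le s]\ge s-1\ \text{ for }1\le s\le1/\eps\Big\}.
\end{equation}
Here $\tau\in[1,\infty]$ ranges over the stopping times of filtrations in which $B$ is a Brownian motion. Let $m/n\to\alpha$, let $x_*$ be independent of $A$, and fix the relative squared error $\eps$. We prove the following.
\begin{itemize}
\item Even if $\bp$ is known exactly, a row-action method that starts from zero and sees unused rows only through residuals and row norms needs at least $(T_\alpha(\eps)-o(1))n$ distinct rows (Theorem \ref{thm1} and Corollary \ref{cor}). Relaxation, momentum and any reuse of rows are allowed.
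\item The maximum residual rule with orthogonalization attains this bound. So does MEMRK with orthogonalization on inconsistent systems, if $\omega/\log n\to\infty$ (Theorem \ref{thm2}).
\item The number $T_\alpha(\eps)$ can be computed by a one-dimensional recursion (Lemma \ref{lemgrid}). For fixed $\alpha$ and $\eps\to0$, it satisfies $1-T_\alpha(\eps)=\exp(-(1+o(1))\sqrt{\log(1/\eps)})$ (Theorem \ref{thm3}).
\end{itemize}
The iteration count of MEMRK without orthogonalization, or with bounded $\omega$, is not determined here.

On consistent systems, the orthogonalized method is the orthogonal constraint pursuit of Li, Needell and Wang \cite{LNW}, which is orthogonal matching pursuit \cite{PRK} with the rows as dictionary. Theorem \ref{thm1} therefore also gives the limiting approximation error of that algorithm for a target independent of a Gaussian dictionary. This quantity was studied numerically in \cite{NOOK}, and to our knowledge neither the limit nor its optimality has been proved before. The closest rigorous works concern sparse recovery. Donoho et al.\ \cite{DTDS} derive a conditioned Gaussian limit for a fixed number of block selections. Fletcher and Rangan \cite{FR} represent the correlations of an unselected atom by a Brownian motion, and we use their idea. We also borrow the alternation of diffusion and cutting from particle systems with selection \cite{DFPS,BBNP}. The new ingredients are a second moment law that holds for every rule, and a dual certificate showing that removal of the farthest particle is optimal under this law.

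Section \ref{sec2} describes the method and proves the main theorems. Section \ref{sec3} evaluates $T_\alpha(\eps)$, and Section \ref{sec4} concludes.

\section{The multi-step extended maximum residual Kaczmarz method with orthogonalization}\label{sec2}

We first recall MEMRK and state its orthogonalized version. Write $A^{(i)}$ for the $i$th row of $A$, $A_{(j)}$ for its $j$th column and $A_I$ for the submatrix with rows in $I$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. One iteration of MEMRK obtains $z_{k+1}$ from $z_k$ by $\omega$ steps
\begin{equation}\label{col}
z\leftarrow z-\frac{A_{(j)}^Tz}{\|A_{(j)}\|^2}A_{(j)},
\end{equation}
each with an independent column drawn with probability $\|A_{(j)}\|^2/\|A\|_F^2$. It then projects $x_k$ onto the equation of $Ax=b-z_{k+1}$ with the largest residual. The column steps satisfy the following known estimate.

\begin{lemma}[\cite{ZF,XYZ}]\label{lemz}
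For fixed $A$ and $z_0=b$,
\[
\E\|z_k-\bp\|^2\le\Big(1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\Big)^{\omega k}\|Ax_*\|^2,
\]
where $\sigma_{\min}(A)$ is the smallest nonzero singular value of $A$.
\end{lemma}

Algorithm \ref{alg} keeps the column steps, but selects among the unused rows and enforces all selected equations. With an updated QR factorization, its last line costs $O(nk)$ operations, against $O(mn)$ for the residual.

\begin{algorithm}[!htbp]
\caption{MEMRK with orthogonalization}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $\omega$, $\ell\le n$, $x_0=0$, $z_0=b$ and $I_0=\emptyset$
\Ensure $x_\ell$
\For{$k=0,1,\dots,\ell-1$}
\State Obtain $z_{k+1}$ from $z_k$ by $\omega$ random column steps \eqref{col}
\State Select $i_k=\arg\max_{i\notin I_k}|b^{(i)}-z_{k+1}^{(i)}-A^{(i)}x_k|$ and set $I_{k+1}=I_k\cup\{i_k\}$
\State Set $x_{k+1}=A_{I_{k+1}}^\dagger(b-z_{k+1})_{I_{k+1}}$
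\EndFor
\end{algorithmic}
\end{algorithm}

From now on we work in the setting of the dense overdetermined experiments in \cite{XYZ}.

\medskip\noindent\textbf{Assumption G.} The entries of $A$ are independent standard normal variables, and $m/n\to\alpha\in(1,\infty)$. The right-hand side is $b=Ax_*+\tilde r$, where $x_*\neq0$ is deterministic and $\tilde r$ is any vector with $A^T\tilde r=0$.
\medskip

A random $x_*$ independent of $A$ is covered by conditioning. We scale so that $\|x_*\|=1$, fix $\eps\in(0,1)$ and put $S=1/\eps$.

For any sequence of distinct indices $i_0,i_1,\dots$, let $I_k=\{i_0,\dots,i_{k-1}\}$. Let $E_k$ be the span of these rows, $P_k$ the orthogonal projector onto $E_k$, and
\[
U_k=E_k+\R x_*,\qquad e_k=x_*-P_kx_*,\qquad N(\eps)=\min\{k:\|e_k\|^2\le\eps\}.
\]
A selection rule is called \emph{residual-driven} if $i_k$ is measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by an independent random seed, the earlier indices, their rows, and the restriction of $A$ to $U_k$.

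Consider a method for $Ax=b-\bp$ that forms its iterates in the span of the rows it has read, and sees the other rows only through the residuals of such iterates. These residuals are the vectors $A(x_*-x)$ with $x\in E_k$, so the method reads new rows according to a residual-driven rule. Since $\|x_*-x\|\ge\|e_k\|$ for $x\in E_k$, it must read at least $N(\eps)$ rows to reach squared error $\eps$.

We say that an event holds \emph{with overwhelming probability} if its probability is at least $1-e^{-cn}$ for $n\ge n_0$, where $c>0$ and $n_0$ do not depend on the rule.

Five lemmas prepare the main theorem. The first turns any residual-driven rule into a rule for removing Brownian particles. For $k\le n-1$ put
\[
s_k=\|e_k\|^{-2},\qquad w_k=s_ke_k,
\]
and let $g_k$ be the component of row $i_k$ orthogonal to $U_k$. Then $\|w_k\|^2=s_k$, and $w_k$ is the unique vector of $U_k$ with $w_k\perp E_k$ and $x_*^Tw_k=1$. Hence, almost surely, for every index sequence and $k\le n-2$,
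\begin{equation}\label{rec}
w_{k+1}=w_k-\frac{A^{(i_k)}w_k}{\|g_k\|^2}\,g_k,\qquad
s_{k+1}=s_k+\frac{(A^{(i_k)}w_k)^2}{\|g_k\|^2}.
\end{equation}

\begin{lemma}\label{lembm}
For a residual-driven rule, $\|g_k\|^2$ is chi-square with $n-k-1$ degrees of freedom. Given $\mathcal F_k$ and $g_k$, the increments $A^{(i)}(w_{k+1}-w_k)$, $i\notin I_{k+1}$, are independent centered normal variables of variance $s_{k+1}-s_k$. The run can be realized together with an $m$-dimensional standard Brownian motion $(B_1,\dots,B_m)$ so that each $s_k$ is a stopping time, $i_k$ is known at time $s_k$, and
\[
A^{(i)}w_k=B_i(s_k)\qquad\text{for } i\notin I_k,\ k\le n-1.
\]
\end{lemma}

\begin{proof}
We claim that, given $\mathcal F_k$, the components of the unselected rows in $U_k^\perp$ are independent standard Gaussian vectors of that space. This holds for $k=0$. Suppose that it holds for $k$. Since $i_k$ is $\mathcal F_k$-measurable, $g_k$ is standard Gaussian in $U_k^\perp$ and independent of the other components. Given $g_k$, each of the others splits into independent standard Gaussian parts along $g_k$ and in $U_{k+1}^\perp$. The field $\mathcal F_{k+1}$ reveals only $g_k$ and the parts along $g_k$. This proves the claim, and \eqref{rec} gives the first two assertions. It also follows by induction that $s_{k+1}>s_k$ almost surely, so $w_0,\dots,w_k$ span $U_k$.

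Now take a Brownian motion, the seed and standard Gaussian vectors $\xi_0,\xi_1,\ldots\in\R^n$, all independent. Regard the seed and the $\xi_k$ as known at time zero, and put $A^{(i)}x_*=B_i(1)$. At step $k$, choose $i_k$ by the rule and let $g_k$ be the projection of $\xi_k$ onto $U_k^\perp$. This determines row $i_k$, and \eqref{rec} defines $w_{k+1}$ and $s_{k+1}$. Put $A^{(i)}w_{k+1}=B_i(s_{k+1})$ for $i\notin I_{k+1}$, which determines $A$ on $U_{k+1}$. The time $s_{k+1}$ is known at time $s_k$. By the strong Markov property, each step has the conditional law found above.
\end{proof}

Thus a particle is removed at time $s_k$, and the system then runs for a time proportional to its squared distance from the origin. The tolerance is met when the clock reaches $S$. The next lemma shows that the second moment of the remaining particles does not depend on the rule. Put
\[
M(s)=s-\frac{s-1}{\alpha},\qquad W_i=1+\sup_{s\le S}B_i(s)^2.
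\]
The variables $W_i$ are independent, identically distributed and have a finite exponential moment.

\begin{lemma}\label{lemmom}
Fix $\theta<1$ and $\rho>0$, and let $1\le K\le\theta n$. For a residual-driven rule, put $\tau_{i_k}=s_k$ for $k<K$ and $\tau_i=\infty$ for $i\notin I_K$. With overwhelming probability,
\begin{equation}\label{mom}
\Big|\frac1m\sum_{i:\,\tau_i>s}B_i(s)^2-M(s)\Big|\le\rho\qquad\text{for }1\le s\le\min(S,s_{K-1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma>0$ be small and $\Delta_l=s_{l+1}-s_l$. The continuous martingale
\[
Q(s)=\sum_{i=1}^m\big(B_i(s\wedge\tau_i)^2-s\wedge\tau_i\big)
\]
has $\langle Q\rangle_S\le4S\sum_iW_i$, which is $O(n)$ with overwhelming probability. We use the exponential martingale inequality
$\PP(\sup_{s\le S}|Q(s)|\ge x,\ \langle Q\rangle_S\le y)\le2e^{-x^2/(2y)}$
together with chi-square and Gaussian tail bounds. They give, with overwhelming probability,
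\[
\sup_{s\le S}|Q(s)|\le\gamma n,\qquad
\max_{l<K}\big|\|g_l\|^2-(n-l-1)\big|\le\gamma n,\qquad
\max_iW_i\le\gamma n.
\]
By \eqref{rec}, $B_{i_l}(s_l)^2=\|g_l\|^2\Delta_l$. In particular $\Delta_l=O(\gamma)$ whenever $l<K$ and $s_l\le S$.

There are $m-l-1$ particles left during $[s_l,s_{l+1})$. Hence, for $s_{k-1}\le s<s_k$ with $k\le K$ and $s\le S$,
\begin{align*}
\sum_{\tau_i>s}B_i(s)^2
&=Q(s)+\sum_i(s\wedge\tau_i)-\sum_{l<k}B_{i_l}(s_l)^2\\
&=Q(s)+m+\sum_{l<k}\big(m-l-1-\|g_l\|^2\big)\Delta_l-(m-k)(s_k-s)\\
&=m+(m-n)(s-1)+O(\gamma n).
\end{align*}
Division by $m$ gives \eqref{mom} when $\gamma$ is small enough.
\end{proof}

We now turn to a single Brownian particle. Call a stopping time $\tau\ge1$ \emph{admissible} if
\begin{equation}\label{adm}
\E[B_s^2;\,\tau>s]\le M(s)\qquad\text{for }1\le s\le S.
\end{equation}
This is the constraint in \eqref{defT}. Therefore $T_\alpha(\eps)=\alpha(1-p)$, where $p$ is the supremum of $\PP(\tau>S)$ over admissible $\tau$. A time independent of $B$ with $\PP(\tau>s)=M(s)/s$ is admissible, so
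\begin{equation}\label{blind}
T_\alpha(\eps)\le1-\eps.
\end{equation}

Let $H_t\varphi(y)=\E\varphi(y+B_t)$. Let $\mathcal C$ be the set of even Borel functions $\varphi:\R\to[0,1]$ for which $\varphi(y)/y^2$ is nonincreasing on $(0,\infty)$.

\begin{lemma}\label{lemcone}
If $\varphi\in\mathcal C$ and $t>0$, then $H_t\varphi\in\mathcal C$.
\end{lemma}

\begin{proof}
Almost everywhere, $\varphi$ is a positive mixture of the functions $y^2\mathbf 1_{\{|y|<r\}}$, $r>0$. Let $G$ be the density of $B_t$ and $u(y)=\int_{-r}^rx^2G(x-y)\,dx$. It suffices to show that $2u-yu'\ge0$ for $y>0$. Two integrations by parts give
\begin{align*}
2u-yu'={}&2t\int_{-r}^rG(x-y)\,dx-2tr\big[G(r-y)+G(r+y)\big]\\
&+yr^2\big[G(r-y)-G(r+y)\big].
\end{align*}
For $|x|\le r$ we have $G(x-y)\ge G(y)e^{-r^2/(2t)}e^{xy/t}$, with equality at $x=\pm r$. With $v=ry/t$, it follows that
\[
2u-yu'\ge\frac{2tr}{v}\,G(y)e^{-r^2/(2t)}\big[(2+v^2)\sinh v-2v\cosh v\big].
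\]
The bracket vanishes at $v=0$ and has derivative $v^2\cosh v\ge0$.
\end{proof}

For an integer $J\ge1$, take the grid $\sigma_j=S^{j/J}=(1+h)^j$, $0\le j\le J$, and put $\sigma_{-1}=0$. For radii $r_j\in(0,\infty]$ define
\[
\Omega_j=\{|B_{\sigma_l}|\le r_l\text{ for }0\le l\le j\},\qquad
\mu_j=\E[B_{\sigma_j}^2;\,\Omega_j].
\]
The next lemma shows that, among all ways of reducing the second moments to the values $\mu_j$, cutting at the radii $r_j$ removes the least mass.

\begin{lemma}\label{lemdual}
Let $0\le J'\le J$. Starting from $\varphi_{J'}=1$, define for $j=J',\dots,0$
\[
c_j=\frac{\varphi_j(r_j)}{r_j^2},\qquad
\psi_j(y)=\big(\varphi_j(y)-c_jy^2\big)_+,\qquad
\varphi_{j-1}=H_{\sigma_j-\sigma_{j-1}}\psi_j,
\]
with $c_j=0$ if $r_j=\infty$. Then
\begin{equation}\label{dual}
\PP(\Omega_{J'})=\varphi_{-1}(0)+\sum_{j\le J'}c_j\mu_j,\qquad
p\le\varphi_{-1}(0)+\sum_{j\le J'}c_jM(\sigma_j).
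\end{equation}
In particular, if $0\le\rho\le1$ and $\mu_j\ge(1-\rho)M(\sigma_j)$ for all $j\le J'$, then $\PP(\Omega_{J'})\ge(1-\rho)p$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemcone} and backward induction, all $\varphi_j$ and $\psi_j$ belong to $\mathcal C$. Thus $\varphi_j(y)-c_jy^2$ is nonnegative for $|y|\le r_j$ and nonpositive for $|y|>r_j$. With $\Omega_{-1}$ the whole space, this gives
\begin{align*}
\E[\varphi_j(B_{\sigma_j});\,\Omega_j]
&=\E[\psi_j(B_{\sigma_j});\,\Omega_{j-1}]+c_j\mu_j\\
&=\E[\varphi_{j-1}(B_{\sigma_{j-1}});\,\Omega_{j-1}]+c_j\mu_j.
\end{align*}
For an admissible $\tau$, the inequalities $\varphi_j(y)\le\psi_j(y)+c_jy^2$ and $\psi_j\ge0$ give in the same way
\[
\E[\varphi_j(B_{\sigma_j});\,\tau>\sigma_j]
\le\E[\varphi_{j-1}(B_{\sigma_{j-1}});\,\tau>\sigma_{j-1}]+c_jM(\sigma_j).
\]
Summing over $j$ and using $\PP(\tau>S)\le\PP(\tau>\sigma_{J'})$ proves \eqref{dual}. The last assertion follows because $\varphi_{-1}(0)\ge0$ and $c_j\ge0$.
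\end{proof}

\begin{lemma}\label{lemgrid}
Choose $r_0,\dots,r_J$ successively, each as large as possible subject to $\mu_j\le M(\sigma_j)$, and put $p_J=\PP(\Omega_J)$. Then, with $J'=J$ in Lemma \ref{lemdual},
\begin{equation}\label{grid}
p\le p_J=\varphi_{-1}(0)+\sum_{j\le J}c_jM(\sigma_j)\le p+\frac{h}{\alpha-1}.
\end{equation}
Moreover, $T_\alpha$ is continuous on $(0,1)$.
\end{lemma}

\begin{proof}
For each $j$, either $\mu_j=M(\sigma_j)$, or $r_j=\infty$ and $c_j=0$. Hence \eqref{dual} gives the first two relations.

Suppose that a stopping time satisfies the bound in \eqref{adm} at time $\sigma$. For $\sigma\le s\le(1+h)\sigma$ it then satisfies
\[
\E[B_s^2;\,\tau>s]\le M(\sigma)+s-\sigma=M(s)+\frac{s-\sigma}{\alpha}\le\lambda M(s),\qquad\lambda=1+\frac{h}{\alpha-1}.
\]
The factor $\lambda$ disappears if we also stop at time $1$ on an independent event of probability $1-1/\lambda$. Apply this to the first grid time $\sigma_j$ at which $|B_{\sigma_j}|>r_j$. We obtain $p_J\le\lambda p$, which completes \eqref{grid}.

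The same argument shows that $p$, which is nonincreasing in $S$, decreases by at most the factor $\lambda$ when $S$ is replaced by $(1+h)S$. This proves continuity.
\end{proof}

The optimality of maximum residual selection is established in Theorem \ref{thm1}.

\begin{theorem}\label{thm1}
Under Assumption G, fix $\eps\in(0,1)$ and $\eta>0$. There is $\delta>0$ such that, for every residual-driven rule, both of the following hold with overwhelming probability.
\begin{enumerate}
\item[\rm(i)] $N(\eps)\ge(T_\alpha(\eps)-\eta)n$.
\item[\rm(ii)] If $|A^{(i_k)}e_k|\ge\|Ae_k\|_\infty-\delta$ for all but at most $\delta n$ of the steps $k<N(\eps)$, then $N(\eps)\le(T_\alpha(\eps)+\eta)n$.
\end{enumerate}
In particular, $N(\eps)/n\to T_\alpha(\eps)$ in probability for the rule $i_k=\arg\max_i|A^{(i)}e_k|$.
\end{theorem}

\begin{proof}
Write $T=T_\alpha(\eps)$ and $N=N(\eps)$. We may assume $\eta<\eps/2$. Put $K=\lceil(T+\eta)n\rceil$. By \eqref{blind}, Lemma \ref{lemmom} applies to this $K$.

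(i) We may suppose $N<K$, so that $S\le s_{K-1}$. Fix $J$ with $\alpha h/(\alpha-1)\le\eta/2$, and take the radii and functions of Lemma \ref{lemgrid}. Put
\[
\Phi_j=\frac1m\sum_{\tau_i>\sigma_j}\varphi_j(B_i(\sigma_j)),\qquad-1\le j\le J.
\]
Given the past up to time $\sigma_{j-1}$, the variables $\psi_j(B_i(\sigma_j))\in[0,1]$ are independent with means $\varphi_{j-1}(B_i(\sigma_{j-1}))$. Fix $\rho>0$. By \eqref{mom} and Hoeffding's inequality, outside an event of exponentially small probability,
\[
\Phi_j\le\frac1m\sum_{\tau_i>\sigma_{j-1}}\psi_j(B_i(\sigma_j))+c_j(M(\sigma_j)+\rho)
\le\Phi_{j-1}+\rho+c_j(M(\sigma_j)+\rho).
\]
At most $N+1$ particles are removed by time $S$. Summation and \eqref{grid} therefore give
\[
1-\frac{N+1}{m}\le\Phi_J\le p+\frac h{\alpha-1}+\rho\sum_{j\le J}(1+c_j).
\]
Since $T=\alpha(1-p)$, a sufficiently small $\rho$ proves (i).

(ii) Let $\rho>0$ be small. In this part, $C$ denotes constants that depend only on $\alpha$ and $\eps$. For one Brownian path, let $W=1+\sup_{s\le S}B_s^2$. Let $O$ be the event that $|B_s-B_{\sigma_j}|>\rho$ for some $j<J$ and $s\in[\sigma_j,\sigma_{j+1}]$. Fix $J$ and $L$ so large that
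\[
\max_{0\le j<J}(\sigma_{j+1}-\sigma_j)\le\rho,\qquad\E[W;\,O]\le\rho,\qquad\E[W;\,W>L]\le\rho,
\]
and put $\delta=\rho/\max(L,S)$.

With overwhelming probability, \eqref{mom} holds and the averages over the $m$ paths of
\[
W,\qquad W\mathbf 1_O,\qquad W\mathbf 1_{\{W>L\}},\qquad\mathbf 1_{\Omega_j},\qquad B_{\sigma_j}^2\mathbf 1_{\Omega_j}
\]
are within $\rho$ of their expectations, simultaneously for all $j$ and all choices of radii. Indeed, the last two variables are monotone in the radii. Rounding the radii up or down to a suitable finite set changes their expectations by at most $\rho/2$. Cram\'er's theorem then applies to finitely many averages.

On this event, suppose that the hypothesis of (ii) holds and that $N\ge K$. Then $s_{K-1}\in[\sigma_{J'},\sigma_{J'+1})$ for some $J'<J$. Call a step $k<K$ \emph{good} if it satisfies the inequality in (ii). Since $s_k<S$, a good step satisfies
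\begin{equation}\label{good}
|B_i(s_k)|\le|B_{i_k}(s_k)|+\rho\qquad\text{for all }i\notin I_k.
\end{equation}
Call a path \emph{regular} if it is not in $O$ and is not removed at a step that fails to be good. By the choice of $\delta$,
\begin{equation}\label{irreg}
\frac1m\sum_{i\text{ not regular}}W_i\le5\rho.
\end{equation}

For $j\le J'$ define, with $\min\emptyset=\infty$,
\[
R_j=\min\{|B_{i_k}(s_k)|:\ k\text{ good},\ \sigma_j\le s_k<\sigma_{j+1}\}.
\]
Let $u_j$ be the last removal time in $[\sigma_j,\sigma_{j+1})$, or $\sigma_j$ if there is none. Thus $u_j\le u_{J'}=s_{K-1}$. Let $\Omega_j^\pm$ be the sets of paths $\Omega_j$ with radii $R_l\pm2\rho$, where a negative radius gives the empty set. Below, their probabilities are computed with these radii held fixed. For every regular path,
\begin{equation}\label{sand}
B_i\in\Omega_j^-\ \Longrightarrow\ \tau_i>u_j\ \Longrightarrow\ B_i\in\Omega_j^+.
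\end{equation}
The first implication holds because a regular path removed during $[\sigma_l,\sigma_{l+1})$ has $|B_i(\sigma_l)|\ge R_l-\rho$. The second follows from \eqref{good} at the step that attains $R_l$.

Given the increments of $B$ after time $1$, each of $\Omega_j^\pm$ restricts the standard normal variable $B_1$ to an interval, and corresponding endpoints differ by $4\rho$. Hence
\begin{equation}\label{anti}
\PP(\Omega_j^+\setminus\Omega_j^-)\le4\rho.
\end{equation}
A regular path has $|B_i(u_j)^2-B_i(\sigma_j)^2|\le\rho W_i$. By \eqref{mom}, \eqref{irreg} and \eqref{sand},
\[
M(\sigma_j)-2\rho\le\frac1m\sum_{\tau_i>u_j}B_i(u_j)^2\le\E[B_{\sigma_j}^2;\,\Omega_j^+]+C\rho\qquad(j\le J').
\]
Since $M\ge1$, Lemma \ref{lemdual} gives $\PP(\Omega_{J'}^+)\ge p-C\rho$. Exactly $m-K$ paths have $\tau_i>u_{J'}$, so \eqref{irreg}, \eqref{sand} and \eqref{anti} yield
\[
1-\frac Km\ge\PP(\Omega_{J'}^-)-C\rho\ge p-C\rho=1-\frac T\alpha-C\rho.
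\]
For small $\rho$ and large $n$, this contradicts $K\ge(T+\eta)n$. Thus $N<K$.
\end{proof}

The rules in \cite{SV,BW} also use the norms of unselected rows. This information does not lower the count.

\begin{corollary}\label{cor}
If all row norms are added to every $\mathcal F_k$, then Theorem \ref{thm1}{\rm(i)} holds with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Keep $K$ as above. For $i\notin I_k$, let $\nu_{ik}$ be the length of the component of row $i$ in $U_k^\perp$. Given $\mathcal F_k$, these lengths are now known, and the directions of the components are independent and uniform. The ratios $\nu_{i,k+1}^2/\nu_{ik}^2$ therefore have the same conditional beta laws as for a fixed chain of subspaces. If we continue with independent ratios of these laws after row $i$ is selected, then $\nu_{ik}^2$ is chi-square with $n-k-1$ degrees of freedom.

Write each direction as $\xi_{ik}/\|\xi_{ik}\|$, where $\xi_{ik}$ is a fresh standard Gaussian vector of $U_k^\perp$. For $i\notin I_{k+1}$,
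\[
A^{(i)}(w_{k+1}-w_k)=\frac{\nu_{ik}}{\|\xi_{ik}\|}\,\xi_{ik}^T(w_{k+1}-w_k).
\]
Use $\xi_{ik}^T(w_{k+1}-w_k)$ as the Brownian increment in Lemma \ref{lembm}. With probability $1-o(1)$, all $\nu_{ik}^2$ and $\|\xi_{ik}\|^2$ with $k\le K$ equal $n-k+O(n^{2/3})$, and all standardized Brownian increments are at most $\log n$ in modulus. The increments of $A^{(i)}w_k-B_i(s_k)$ are then at most $n^{-1/4}(s_{k+1}-s_k)^{1/2}$ in modulus. They are also conditionally symmetric. Truncate them at this bound and apply Azuma's inequality. With probability $1-o(1)$,
\[
|A^{(i)}w_k-B_i(s_k)|\le n^{-1/5}\qquad\text{whenever }i\notin I_k,\ k\le K,\ s_k\le S.
\]
This changes $\sum_lB_{i_l}(s_l)^2$ in the proof of Lemma \ref{lemmom} by $o(n)$. So \eqref{mom} holds with probability $1-o(1)$, and the proof of (i) is unchanged.
\end{proof}

Algorithm \ref{alg} is not residual-driven, because $z_k$ depends on the whole matrix. We handle this dependence by showing that the algorithm follows one of only $e^{o(n)}$ residual-driven rules.

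\begin{theorem}\label{thm2}
Under Assumption G, fix $\eps\in(0,1)$ and suppose that $\omega/\log n\to\infty$. Then the iterates of Algorithm \ref{alg} satisfy
\[
\frac1n\min\big\{k:\ \|x_k-x_*\|^2\le\eps\|x_*\|^2\big\}\longrightarrow T_\alpha(\eps)\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
All singular values of $A$ lie in $[\sqrt m-\sqrt n-t,\sqrt m+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. We may therefore assume that they lie between $c\sqrt n$ and $C\sqrt n$.

Write $z_k-\bp=Ad_k$. The norm $\|Ad_k\|$ is nonincreasing in $k$. Put $k_0=\lceil C_1n\log n/\omega\rceil=o(n)$ with a large constant $C_1$. By Lemma \ref{lemz} and Markov's inequality, with probability $1-o(1)$ we have $\|Ad_k\|\le n^{-10}$ for all $k\ge k_0$. Since $b-z_k=A(x_*-d_k)$,
\begin{equation}\label{pert}
x_k=P_k(x_*-d_k),\qquad b-z_{k+1}-Ax_k=A(e_k-d_{k+1}+P_kd_k).
\end{equation}
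Let $N=N(\eps)$ refer to the indices chosen by the algorithm. For large $n$ and $k_0\le k<N$, it follows that
\begin{equation}\label{near}
|A^{(i_k)}w_k|\ge\|Aw_k\|_\infty-n^{-8},\qquad s_{k+1}-s_k\ge n^{-2}.
\end{equation}
The second inequality uses \eqref{rec}, $\|Aw_k\|_\infty\ge\sigma_{\min}(A)/\sqrt m$ and $\|g_k\|\le\|A\|$, with the convention $s_n=\infty$.

Call a step $k_0<k<N$ a \emph{deviation} if $i_k$ is not the first maximizer of $|A^{(i)}w_k|$. Say that step $k$ has a \emph{near tie} if $s_k-s_{k-1}\ge n^{-2}$ and two of the numbers $|A^{(i)}w_k|$, $i\notin I_k$, differ by at most $n^{-8}$. By \eqref{near}, every deviation has a near tie. For a fixed residual-driven rule, Lemma \ref{lembm} shows that a near tie at step $k$ has probability at most $m^2n^{-7}\le n^{-4}$, given $\mathcal F_{k-1}$ and $g_{k-1}$.

Consider the following family of residual-driven rules. A rule is specified by a set of $k_0$ indices, one further index, and a list of pairs (step, index). It first selects the set in increasing order and then the further index. Afterwards it selects the first maximizer of $|A^{(i)}w_k|$, except that at a listed step it selects the listed index if that index is unused. There are at most $\Lambda=m\binom m{k_0}=e^{o(n)}$ initial choices. Put $D=1+\lceil\log\Lambda/\log n\rceil$.

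The vector $w_k$ depends only on the set $I_k$. So if the algorithm has at least $D$ deviations, then some rule with $D$ listed steps has near ties at all of them. The probability that such a rule exists is at most
\[
\Lambda(nm)^Dn^{-4D}\le\Lambda n^{-D}\le1/n.
\]
Otherwise, from step $k_0$ until the tolerance is met, the algorithm has the same sets $I_k$ as one of the rules with fewer than $D$ listed steps. The value of $N(\eps)$ for that rule differs from $N$ by at most $k_0$, and by \eqref{near} the rule satisfies the hypothesis of Theorem \ref{thm1}(ii). There are at most $\Lambda(nm+1)^D=e^{o(n)}$ such rules, so Theorem \ref{thm1} holds for all of them at once with probability $1-o(1)$. Hence $N(\eps)/n\to T_\alpha(\eps)$ in probability.

Finally, \eqref{pert} gives $\|x_k-x_*\|^2=\|e_k\|^2+\|P_kd_k\|^2$. For any fixed $\eps'<\eps$, the iteration count thus lies between $N(\eps)$ and $\max(k_0,N(\eps'))$ with probability $1-o(1)$. The continuity of $T_\alpha$ completes the proof.
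\end{proof}

\section{Evaluation of the iteration count}\label{sec3}

This section evaluates $T_\alpha(\eps)$ analytically, and no numerical experiments are reported. By Lemma \ref{lemgrid}, it can also be computed to within $\alpha h/(\alpha-1)$ by $J$ Gaussian convolutions and truncations of a density on the line. Below, $Z$ is a standard normal variable.

\begin{example}
If the rows are chosen independently of $A$, then $\|e_k\|^2$ has the beta law with parameters $(n-k)/2$ and $k/2$. Hence $N(\eps)/n\to1-\eps$. This is the count for cyclic or uniform selection without replacement, with orthogonalization.
\end{example}

\begin{example}
For $r>0$ put $t(r)=\alpha\PP(|Z|>r)$ and $a(r)=\alpha\E[Z^2;\,|Z|>r]$. Then
\begin{align*}
T_\alpha(\eps)&\ge t(r)\quad\text{if }a(r)\le1-\eps,\\
T_\alpha(\eps)&\le t(r)\quad\text{if }a(r)\ge(1-t(r))(1/\eps-1).
\end{align*}
For the first bound, keep only the constraint $s=S$ in \eqref{defT}. Among events of given probability, a tail event carries the largest second moment of $B_S$. For the second bound, take $\tau=1$ if $|B_1|>r$ and $\tau=\infty$ otherwise.

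Since $a(r)>t(r)$, the second condition holds strictly when $t(r)=1-\eps$. Therefore $T_\alpha(\eps)<1-\eps$ for all $\alpha$ and $\eps$. For the aspect ratio $\alpha=12$ of the first test matrix in \cite{XYZ}, the radii $2.87$ and $2.62$ give $0.049\le T_{12}(1/2)\le0.106$, against $0.5$ for uniform selection.
\end{example}

For small tolerances, the exact order of $1-T_\alpha(\eps)$ on the logarithmic scale is given in Theorem \ref{thm3}. The corresponding quantity for uniform selection is only $\eps$.

\begin{theorem}\label{thm3}
For fixed $\alpha>1$ and $\eps\to0$,
\[
1-T_\alpha(\eps)=\exp\Big(-(1+o(1))\sqrt{\log(1/\eps)}\Big).
\]
\end{theorem}

\begin{proof}
Put $V=\log S$ and fix $\kappa\in(0,1)$.

\emph{Upper bound.} Let $\tau$ be admissible. Put $\vartheta=\log\tau$, $q(u)=1-\alpha\PP(\vartheta\le u)$ and $X_u=e^{-u/2}B_{e^u}$. Optional stopping of $B_s^2-s$ in the constraint of \eqref{defT} gives
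\[
e^uq(u)-1\le\alpha\E[e^\vartheta X_\vartheta^2;\,\vartheta\le u],\qquad0\le u\le V.
\]
Let $F(u)=e^{\kappa\sqrt u}-1$ and $f(u)=\int_0^\infty F'(u+t)e^{-t}\,dt$. Multiply the inequality by $F'(u)e^{-u}$ and integrate over $[0,V]$. Since $\int_0^VF'q\,du=q(V)F(V)+\alpha\E[F(\vartheta);\,\vartheta\le V]$, we obtain
\[
q(V)F(V)\le f(0)+\alpha\,\E\sup_{u\ge0}\big(f(u)X_u^2-F(u)\big)_+.
\]
The function $f$ is locally bounded, and $F(u)/f(u)\sim2\sqrt u/\kappa$ as $u\to\infty$. The inequality $x_+\le(2/\kappa)e^{\kappa x/2}$ thus gives
\[
\big(f(u)X_u^2-F(u)\big)_+\le e^{\kappa X_u^2/2}\,e^{-(1-\kappa-o(1))\sqrt u}.
\]
The process $X$ is continuous, stationary and Gaussian with unit variance. By the Borell--TIS inequality, $\E\sup_{j\le u\le j+1}e^{\kappa X_u^2/2}$ is finite, and it does not depend on $j$. Summing over $j$ shows that $q(V)F(V)$ is bounded uniformly in $\tau$ and $V$. Hence $1-T_\alpha(\eps)=O(e^{-\kappa\sqrt V})$.

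\emph{Lower bound.} Take the radii of Lemma \ref{lemgrid} with $h$ small. Put $q_j=\alpha\PP(\Omega_j)-(\alpha-1)$, so that $q_0=1$ and $q_J\to1-T_\alpha(\eps)$ as $J\to\infty$. If $\mu_{j-1}=M(\sigma_{j-1})$ and $q_{j-1}>0$, then
\[
\E[B_{\sigma_j}^2;\,\Omega_{j-1}]=M(\sigma_j)+h\sigma_{j-1}q_{j-1}/\alpha.
\]
The cut at $r_j$ removes exactly the last term, so $\mu_j=M(\sigma_j)$ and
\[
q_j\ge q_{j-1}(1-h\sigma_j/r_j^2),\qquad r_j^2\ge\mu_j\ge(1-1/\alpha)\sigma_j.
\]
By induction all $q_j$ are positive, and $\ell_j=\log(1/q_j)$ satisfies
\begin{equation}\label{ell}
0\le\ell_j-\ell_{j-1}\le(1+O(h))\,h\sigma_j/r_j^2\le Ch,
\end{equation}
with constants depending only on $\alpha$.

Fix $\beta$ with $1-e^{-\beta}>\kappa$. If $\ell_j$ is large, then by \eqref{ell} there is a largest $l\ge0$ with $\sigma_l\le e^{-\beta}\sigma_j$, and $\ell_j-\ell_l\le C(\beta+1)$. Shifting a centered normal variable can only increase its two-sided tail. Therefore
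\[
\Big(1-\frac1\alpha\Big)\,\PP\bigg(|Z|>\frac{r_j}{\sqrt{(1-e^{-\beta})\sigma_j}}\bigg)
\le\PP(\Omega_l\setminus\Omega_j)\le q_l\le e^{C(\beta+1)-\ell_j}.
\]
Consequently there is $\ell_*$, independent of $h$ and $\eps$, such that $r_j^2\ge2\kappa\ell_j\sigma_j$ whenever $\ell_j\ge\ell_*$. For these $j$, \eqref{ell} gives $\ell_j^2-\ell_{j-1}^2\le(1+O(h))h/\kappa$. Summing and letting $J\to\infty$, so that $Jh\to V$, we find
\[
\log^2\frac1{1-T_\alpha(\eps)}\le\ell_*^2+\frac V\kappa.
\]
Since $\kappa<1$ is arbitrary, the two bounds prove the theorem.
\end{proof}

\section{Conclusions}\label{sec4}

For overdetermined Gaussian systems of fixed aspect ratio with a solution independent of the matrix, the least number of rows that a residual-driven method needs for a fixed tolerance is $(T_\alpha(\eps)+o(1))n$. Maximum residual selection with orthogonalization attains this number, and it still does so inside the multi-step extended method when $\omega/\log n\to\infty$. The lower bound does not cover methods that extract further information from the columns. The exact count without orthogonalization, the case of bounded $\omega$ and the extension to non-Gaussian matrices remain open.

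\begin{thebibliography}{99}

\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40(1):A592--A606, 2018.

\bibitem{BBNP} J. Berestycki, \'E. Brunet, J. Nolen and S. Penington. Brownian bees in the infinite swarm limit. \emph{Ann. Probab.}, 50(6):2133--2177, 2022.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366. North-Holland, 2001.

\bibitem{DHN} J. A. De Loera, J. Haddock and D. Needell. A sampling Kaczmarz--Motzkin algorithm for linear feasibility. \emph{SIAM J. Sci. Comput.}, 39(5):S66--S87, 2017.

\bibitem{DFPS} A. De Masi, P. A. Ferrari, E. Presutti and N. Soprano-Loto. Hydrodynamics of the $N$-BBM process. In \emph{Stochastic Dynamics Out of Equilibrium}. Springer, 2019.

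\bibitem{DTDS} D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory}, 58(2):1094--1121, 2012.

\bibitem{FR} A. K. Fletcher and S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. \emph{IEEE Trans. Signal Process.}, 60(3):1010--1021, 2012.

\bibitem{HN} J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. arXiv:1802.03126, 2018.

\bibitem{K} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, pages 355--357, 1937.

\bibitem{LNW} T. Li, D. Needell and Q.-W. Wang. OCP: a greedy projection method for row-sparse representations of minimum-norm solutions. arXiv:2611.22253, 2026.

\bibitem{NOOK} Y. Nakanishi-Ohno, T. Obuchi, M. Okada and Y. Kabashima. Sparse approximation based on a random overcomplete basis. \emph{J. Stat. Mech.}, 063302, 2016.

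\bibitem{N} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

\bibitem{PRK} Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad. Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition. In \emph{Proc. 27th Asilomar Conf. on Signals, Systems and Computers}, pages 40--44, 1993.

\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{XYZ} A.-Q. Xiao, J.-F. Yin and N. Zheng. On multi-step extended maximum residual Kaczmarz method for solving large inconsistent linear systems. arXiv:2309.03005, 2023.

\bibitem{ZF} A. Zouzias and N. M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34(2):773--793, 2013.

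\end{thebibliography}

\end{document}
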